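# Nearly Instance-Optimal Top-k Selection in Bernoulli Bandits under Any Monotone Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study, instance by instance, the cost of choosing $k$ good arms out of $n$ Bernoulli arms with confidence $1-\delta$. The benchmark is the cheapest correct algorithm tuned to the true means, up to relabeling. We give one sampling rule that competes with this benchmark under every monotone metric, on every instance, and for every $\delta\le 1/48$. The benchmark must meet the metric with a margin of $\eta$ in ranks and $\gamma$ in values. Our cost is then at most $\eta^{-4}\,\mathrm{polylog}$ times the sum of the benchmark and $\gamma^{-2}\log(1/\delta)$. A loss polynomial in $1/\eta$ is unavoidable.

For the relative-error average metric, the additive term disappears, and the margin amounts to replacing $\epsilon$ by $(1-\eta)\epsilon$, at a loss of $\eta^{-6}\,\mathrm{polylog}$. The rank-by-rank metric is not monotone. For it we answer a question of Cao, Li, Tao and Li: when the means are at most $1/2$, sampling only the two most confusable arms has competitive ratio $\exp(\Theta(\sqrt{\epsilon\log k}))$, up to logarithmic factors.

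## 1 Introduction

An algorithm that selects $k$ good distributions has two jobs. It must find a good set, and it must collect enough evidence to stop. The worst-case cost is known for several meanings of "good". This paper asks what the two jobs cost on a given input.

**Crowdsourcing.** Suppose half of a large pool of workers is to be hired, and only their average accuracy matters. If the workers are nearly interchangeable, any half will do, and testing a few of them can establish this. If they are not, most may need testing. An algorithm should discover which case holds and pay accordingly. It should also accommodate another requirement, such as a limit on the number of serious hiring mistakes, without being redesigned.

### 1.1 Problem Formulation

An *instance* is a vector $\theta\in(0,1]^n$ of Bernoulli means. Throughout, $k\le n/2$, $\epsilon\in(0,\frac14)$ and $\delta\in(0,\frac1{48}]$. Let $B$ be the set of arms. We write $\theta_i(V)$ for the $i$-th largest mean in $V\subseteq B$, and $\theta_{\mathsf{avg}}$ for the average of the $k$ largest means in $B$.

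A *metric* $P$ specifies which $k$-sets are *valid* for each vector in $[0,1]^n$, in a way that ignores labels. An algorithm is *$\delta$-correct* if, on every instance, it returns an invalid set with probability at most $\delta$. Its *cost* is its expected number of samples. Our benchmark is

$$\mathrm{OPT}(P,\theta)=\inf_{\mathcal A\ \delta\text{-correct for }P}\ \big(\text{cost of }\mathcal A\text{ on a random relabeling of }\theta\big).$$

The first two problems are from Cao et al. [1].

**Problem 1** [$k$-AS] *$V$ is valid if $\theta_i(V)\ge(1-\epsilon)\theta_i(B)$ for every $i\le k$.* Call this metric $\mathsf{rank}_\epsilon$.

**Problem 2** [$k_{\mathsf{avg}}$-AS] *$V$ is valid if its average mean is at least $(1-\epsilon)\theta_{\mathsf{avg}}$.* Call this metric $\mathsf{avg}_\epsilon$.

**Problem 3** [Monotone selection] *The metric is arbitrary, except that a valid set stays valid when a mean inside it rises or a mean outside it falls.*

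Problem 3 includes exact identification and Problem 2. It also includes any upper bound on an increasing symmetric function of the gains from exchanging the $i$-th worst selected arm with the $i$-th best rejected arm. It does not include Problem 1, because raising a selected arm can raise the target for a later rank.

**Margins.** The *angle* of a mean $p$ is $\varphi(p)=\arcsin\sqrt p$. Put $\varphi_a=\varphi(\theta_a)$. For a given $V$, let

$$\mathrm{out}_\theta(x)=|\{a\notin V:\varphi_a>x\}|,\qquad \mathrm{in}_\theta(x)=|\{a\in V:\varphi_a<x\}|.$$

A metric is monotone exactly when lowering these two functions preserves validity. Call $\theta'$ an *$(\eta,\gamma)$-degradation* of $\theta$ if, for all $x$,

$$\mathrm{out}_{\theta'}(x)\le(1+\eta)\,\mathrm{out}_\theta(x-\gamma),\qquad \mathrm{in}_{\theta'}(x)\le(1+\eta)\,\mathrm{in}_\theta(x+\gamma).$$

The metric $P^{\eta,\gamma}$ requires $V$ to be $P$-valid for every such $\theta'$. For example, suppose $P$ allows at most $q$ exchanges that gain more than $\epsilon$. Then $P^{\eta,\gamma}$ holds whenever at most $q/(1+\eta)$ exchanges gain more than $\epsilon-2\gamma$.

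### 1.2 Previous Results

**Problem 1.** Cao et al. [1] determined the worst-case cost. They asked whether the strategy of LUCB [13], which samples only the two most confusable arms, suffices for this metric. Chen, Gupta and Li [6] observed that approximately separating selected from rejected arms implies the additive rank-by-rank guarantee. That leaves open whether separation wastes samples.

**Problem 2.** The worst-case cost is known for additive [19] and relative error [1]. For additive error, Chen et al. [5] gave a gap-dependent upper bound. It charges every arm, and charges order $\epsilon^{-2}$ per arm when all gaps are below $\epsilon$.

**Problem 3.** Instance-wise bounds at fixed confidence are known for exact identification [8, 17], including the resolution of the gap-entropy conjecture for $k=1$ [2]. For general problems with several valid answers, Degenne and Koolen [9] obtain optimality as $\delta\to0$. We know of no result for general metrics at fixed $\delta$.

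### 1.3 Our Results

Table 1 lists the results. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\eta$ and its argument.

Table 1: Expected costs. The new bounds hold instance by instance.

| problem | cost | source |
|---|---|---|
| monotone $P$ | $\tilde O\big(\eta^{-4}(\mathrm{OPT}(P^{\eta,\gamma},\theta)+\gamma^{-2}\log\frac1\delta)\big)$ | **Theorem 1** |
| $k_{\mathsf{avg}}$-AS | $O\big(\frac n{\epsilon^2\theta_{\mathsf{avg}}}(1+\frac{\log(1/\delta)}k)\big)$ | [1] |
| | $\tilde O\big(\eta^{-6}\,\mathrm{OPT}(\mathsf{avg}_{(1-\eta)\epsilon},\theta)\big)$ | **Theorem 2** |
| $k$-AS | $O\big(\frac n{\epsilon^2\theta_k(B)}\log\frac k\delta\big)$ | [1] |
| (means $\le\frac12$) | $\tilde O\big(e^{O(\sqrt{\epsilon\log k})}\,\mathrm{OPT}(\mathsf{rank}_\epsilon,\theta)\log\frac1\delta\big)$ | **Theorems 3, 4** |

The main idea concerns stopping. An algorithm with $T$ samples cannot notice independent perturbations of the angles whose second moment is well below $1/T$. These perturbations may be heavy-tailed, and the algorithm's answer must survive them. We show that subsampling at logarithmically many rates leaves no more uncertainty than one such perturbation creates. This lets us compare with every competitor without computing its cost.

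## 2 Selection under a Monotone Metric

Our algorithm alternates between proposing a set and auditing it. Put $\zeta=\eta/100$. Below, $C$ and $c$ denote large and small positive absolute constants, which may change between occurrences. Every call uses fresh samples.

**Algorithm 1: Propose-and-Audit (PA).** For $s=1,2,\dots$:

1. Set $\alpha=2^{-s/4}$ and $R=\lceil5\ln(2s^2/\delta)\rceil$.
2. Let $V=\mathrm{Propose}(R\lceil\alpha^{-2}\rceil)$.
3. Run $\mathrm{Audit}(V,\alpha)$ $R$ times. A run *accepts* if $V$ is valid for the vector it returns.
4. If a majority accept, return $V$.

**Algorithm 2: Propose$(T)$.**

1. Give position $p$ the quota $d_p=\lfloor T/(k+1-p)\rfloor$ if $p\le k$, and $d_p=\lfloor T/(p-k)\rfloor$ if $p>k$.
2. Relabel the arms at random, and put arm $p$ in position $p$.
3. For $t=1,\dots,T$, sample each arm whose position has quota at least $t$. Sort these arms among their positions by decreasing total reward, breaking ties by label.
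4. Return the arms in the first $k$ positions.

**Algorithm 3: Audit$(V,\alpha)$.** Let $L=C\ln(2n/\alpha)$.

1. For $j=0,\dots,\lceil\log_2n\rceil$:
   - Put each arm outside $V$ into $S_j$ independently with probability $2^{-j}$. Give it the index $u_a=\pi/2$.
   - Up to $\lceil40L^2/(\zeta\alpha)^2\rceil$ times, sample the arm of largest index among those in $S_j$ with fewer than $\lceil4L/\alpha^2\rceil$ samples. If it now has $t$ samples and empirical angle $\hat\varphi_a$, set $u_a=\min\{u_a,\hat\varphi_a+\sqrt{L/t}\}$.
   - Let $c_j(x)=|\{a\in S_j:u_a>x\}|$.
2. Choose means $\bar\theta$ outside $V$ so that, for $x\in[0,\pi/2]$,
$$\mathrm{out}_{\bar\theta}(x)=\Big\lfloor\min\Big\{c_0(x),\ \min_{j\ge1}2^j\big((1+\zeta)c_j(x)+L/\zeta\big)\Big\}\Big\rfloor.$$
3. Obtain $\bar\theta$ inside $V$ in the same way, with rewards 0 and 1 interchanged. Return $\bar\theta$.

The sampling does not depend on the metric, which is consulted only once per audit.

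**Theorem 1** *Let $P$ be monotone and $\eta\in(0,1)$. PA is $\delta$-correct for $P$. For every instance $\theta$ and every $\gamma\in(0,1]$, its cost is $\tilde O(\eta^{-4}M)$, where*
$$M=\mathrm{OPT}(P^{\eta,\gamma},\theta)+\gamma^{-2}\ln(1/\delta).$$

PA does not need to know $\gamma$. Appendix B.5 shows that a loss of $\Omega(1/\eta)$ relative to $M$ is necessary for some monotone metrics.

## 3 Top-$k_{\mathsf{avg}}$ Arm Selection

Let $\mathrm{val}(\theta)=\sum_{a\in V}\theta_a$, and let $\mathrm{reg}(\theta)$ be the sum of the $k$ largest means minus $\mathrm{val}(\theta)$. Then $V$ is valid exactly when $\mathrm{reg}(\theta)\le\bar\epsilon\,\mathrm{val}(\theta)$, where $\bar\epsilon=\epsilon/(1-\epsilon)$.

Algorithm PA-avg differs from PA only in its acceptance test. Each audit also takes $\lceil4/\alpha^2\rceil$ samples from uniformly random arms of $V$. Let $\psi$ be the angle of their average, and put $\hat v=k\sin^2(\max\{\psi-\alpha,0\})$. The audit accepts if $\mathrm{reg}(\bar\theta)\le\bar\epsilon\hat v$.

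**Theorem 2** *For $\eta\in(0,\frac12]$, PA-avg is $\delta$-correct for $\mathsf{avg}_\epsilon$. On every instance its cost is $\tilde O\big(\eta^{-6}\,\mathrm{OPT}(\mathsf{avg}_{(1-\eta)\epsilon},\theta)\big)$.*

For most accuracies, the margin can be dropped.

**Corollary 1** *Fix $\epsilon_0<\frac14$ and $\beta\in(0,1)$, and set $\eta=c\beta/\ln(n/\epsilon_0)$. For every $\theta$, and all but a $\beta$ fraction of $\epsilon\in[\epsilon_0/2,\epsilon_0]$, PA-avg costs $\tilde O(\eta^{-6}\,\mathrm{OPT}(\mathsf{avg}_\epsilon,\theta))$.*

**Remark.** Suppose all means are within $\epsilon/10$ of $1/2$, and $\eta$ is constant. Then PA-avg costs $\tilde O(\frac n{k\epsilon^2}\log\frac1\delta)$ (Appendix C). For constant $\delta$, this improves the bounds of [1, 5] by a factor of $k$, up to logarithms. For $k=n/2$, the dependence on $n$ is only polylogarithmic.

## 4 Top-$k$ Arm Selection

Number the arms so that $\theta_1\ge\dots\ge\theta_n$, and define

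$$\varphi^*=\frac{\varphi_k+\varphi_{k+1}}2,\qquad w=\frac{\epsilon\varphi_k}{16},\qquad g_a=\max\{|\varphi_a-\varphi^*|,w\},\qquad H=\sum_a g_a^{-2}.$$

**Algorithm 4: LUCB [13] with a relative stopping rule.** Sample each arm once. Then, in round $s=1,2,\dots$:

1. Give an arm with $t$ samples the interval $\hat\varphi\pm r$, where $r=2\sqrt{\ln(8ns^4/\delta)/t}$.
2. Let $V$ be the empirical top $k$. Let $a\in V$ have the smallest lower endpoint $x$, and let $b\notin V$ have the largest upper endpoint $y$. Clip $x,y$ to $[0,\pi/2]$.
3. If $\sin^2x\ge(1-\epsilon)\sin^2y$, return $V$. Otherwise sample $a$ and $b$.

**Theorem 3** *LUCB is $\delta$-correct for $\mathsf{rank}_\epsilon$ and costs $O(H\log(H/\delta))$.*

This follows the usual analysis. The new part is the lower bound, which needs no margin.

**Theorem 4** *On every instance with all means at most $1/2$,*
$$\mathrm{OPT}(\mathsf{rank}_\epsilon,\theta)\ge\frac{cH}{\ln n\,\ln^2(2k)}\,e^{-C\sqrt{\epsilon\ln k}}.$$
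*Conversely, for fixed $\epsilon,\delta$ and infinitely many $k$, there is such an instance on which LUCB costs at least $e^{c\sqrt{\epsilon\ln k}}\,\mathrm{OPT}(\mathsf{rank}_\epsilon,\theta)$.*

Thus, on these instances, sampling the two most confusable arms is optimal up to logarithms when $\epsilon\le1/\ln k$. For constant $\epsilon$ it can lose more than any power of $\log k$.

All our algorithms run on hidden bipartite graphs through the reduction of [1], but we do not claim instance optimality there. Whether Theorem 2 holds without a margin for every $\epsilon$ remains open.

## 5 Related Work

Our benchmark is the permutation-averaged one used in [8, 17]. Propose is a two-sided relative of Successive Rejects and its top-$k$ variants [3, 4]. Its analysis uses functions decreasing in transposition [11], following Gupta and Miescke's treatment of stagewise elimination [10].

Subsampling at geometric rates is familiar from streaming [12]. It appears in pure exploration in [7, 14, 18]. The last two papers study finding one good arm when no certificate is required. Lemma 6 below is a variant of the swapping arguments in [8, 17].

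## Organization

Appendix A collects tools. Appendices B, C and D prove the results of Sections 2, 3 and 4. We assume without loss of generality that competitors begin by relabeling the arms at random.

## A Probabilistic Tools

Write $\mathrm{kl}$ for the Bernoulli relative entropy, and let $z=|\varphi(p)-\varphi(q)|$. The Hellinger affinity of the two Bernoulli laws is $\cos z$. Hence $\mathrm{kl}(p,q)\ge-2\ln\cos z\ge z^2$, and their $t$-fold products have total variation distance at most $z\sqrt t$. Chernoff's bound gives, for $t$ samples,

$$\Pr[|\hat\varphi-\varphi|\ge u]\le2e^{-tu^2}.\tag{1}$$

We also use the chi-square bound and [16, Lemma 7.23]:

$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)},\qquad \mathrm{kl}(p,q)\le z^2\Big(2+\ln\frac1{\min\{q,1-q\}}\Big).\tag{2}$$

Let $t_a$ be the expected number of samples of arm $a$ on $\theta$. The change-of-measure inequality [15, Lemma 1] states that, for an event $E$ describing the returned set,

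$$\sum_at_a\,\mathrm{kl}(\theta_a,\lambda_a)\ge\mathrm{kl}(\Pr\nolimits_\theta[E],\Pr\nolimits_\lambda[E]).$$

By truncation, it also holds if the algorithm may fail to stop on $\lambda$.

**Lemma 1** *There is a constant $c_0>0$ with the following property. Let a $\delta$-correct algorithm have cost at most $T$ and output $V$ on $\theta$. Let $\lambda$ be a random instance, independent of this run, with $\mathbb E\,\mathrm{kl}(\theta_a,\lambda_a)\le c_0\ln(1/\delta)/T$ for all $a$. Then $\Pr[V\text{ is invalid for }\lambda]\le1/24$.*

*Proof*: Let $p(\lambda)$ be this probability conditional on $\lambda$. The function $h(p)=\mathrm{kl}(p,\delta)\mathbf 1\{p>\delta\}$ is convex and nondecreasing. Change of measure and Jensen's inequality give $h(\mathbb Ep(\lambda))\le c_0\ln(1/\delta)$. But $h(1/24)/\ln(1/\delta)$ is bounded away from zero for $\delta\le1/48$. □

## B Analysis of Propose-and-Audit

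### B.1 Analysis of Propose

Propose$(T)$ takes $\sum_pd_p\le2T(1+\ln n)$ samples.

**Lemma 2** *Fix $\theta$. Let $f(V)\ge0$ never decrease when an arm of $V$ is exchanged for an outside arm of at least the same mean. Then Propose$(T)$ achieves at least the expected value of $f$ achieved by any competitor taking at most $T$ samples.*

*Proof*: Store the rewards in an $n\times T$ table, whose rows are read from left to right. View an output as a placement of the arms in positions, with the first $k$ selected. By a change of measure, its expected payoff on a random relabeling of $\theta$ equals $\mathbb EG(s)$ on a table of fair bits. Here $s$ lists the row sums in position order, and

$$G(s)=\frac1{n!}\sum_{\pi}f(\{\pi_1,\dots,\pi_k\})\prod_p(2\theta_{\pi_p})^{s_p}(2-2\theta_{\pi_p})^{T-s_p}.$$

We work with fair bits from now on.

**Ordered functions.** For a set $U$ of positions, call $F$ *$U$-ordered* if swapping $s_p$ and $s_q$ cannot increase $F(s)$ whenever $p<q$ lie in $U$ and $s_p\ge s_q$. The function $G$ is ordered on all positions. Indeed, pair the permutations that differ by exchanging $p,q$. The one with the larger mean at $p$ has both the larger $f$ and the larger product.

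Suppose $F$ is $U$-ordered. We need two closure properties.

(i) *If $J$ consists of consecutive elements of $U$, then $F\circ\mathrm{sort}_J$ is $U$-ordered,* where sorting is in decreasing order. This is immediate if both or neither of $p,q$ lie in $J$. Suppose only $q$ does, so $p$ precedes $J$. Start with the swapped vector, sorted on $J$. Exchange position $p$ successively, from right to left, with the entries of $J$ whose values lie in $(s_q,s_p]$. No exchange decreases $F$, and the result is $\mathrm{sort}_J(s)$. The remaining case is symmetric.

(ii) *If $\xi$ has independent fair bits on $U$ and is fixed elsewhere, then $\mathbb EF(s+\xi)$ is $U$-ordered.* Indeed, $s_p>s_q$ implies $s_p+\xi_p\ge s_q+\xi_q$, and $\xi_p,\xi_q$ are exchangeable.

**Completing a partial run.** Suppose $\ell_a$ entries of each row $a$ have been read. A placement *fits* $\ell$ if each arm's count is at most its position's quota. Fix such a placement. Let $U_t$ be the positions initially holding arms with $\ell_a\le t$. Let $I_t=\{p:d_p\ge t\}$, which is an interval, and let $J_t=U_t\cap I_t$.

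A *layered rule* permutes the arms in $J_t$ at each time $t=0,\dots,T$, using only the first $t$ columns and the entries already read. Let $\mathcal C_\ell$ be the layered rule that sorts by the sums of the first $t$ entries, breaking ties by label. Then $\mathcal C_0$ is Propose.

The output of $\mathcal C_\ell$ does not depend on the fitting placement. The positions of $I_t\setminus I_{t+1}$ are the outermost positions of $J_t$. They permanently receive prescribed numbers of the best and worst arms with $\ell_a\le t$ remaining in $I_t$. Induction on $t$ proves the claim.

Conditional on the entries read, $\mathcal C_\ell$ is optimal among layered rules. To see this, put $F_T=G$ and

$$F_t(s)=\mathbb E\,F_{t+1}(\mathrm{sort}_{J_{t+1}}(s+\xi)),$$

where $\xi$ is column $t+1$ in position order. Under any layered rule, $\xi$ consists of fresh fair bits on $U_t$ and fixed entries elsewhere. By (i), (ii) and backward induction, $F_t$ is $U_t$-ordered. So sorting is optimal at every time.

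**Comparison.** Fix the competitor's coins. Its $j$-th most sampled selected arm has at most $\lfloor T/j\rfloor$ samples, and the same holds for rejected arms. Its output therefore has a placement fitting the final counts, and hence all earlier counts.

Suppose it next samples $b$ when the counts are $\ell$. From a placement fitting $\ell+e_b$, the rule $\mathcal C_{\ell+e_b}$ is a layered rule for $\ell$. Its conditional expected payoff is thus at most that of $\mathcal C_\ell$. At termination, leaving the competitor's placement unchanged is also a layered rule. Chaining these inequalities proves the lemma. □

### B.2 Analysis of Audit

Let $\kappa(z)=1$ for $z\le\alpha$, and $\kappa(z)=\alpha^2/z^2$ otherwise. Define the *soft counts*

$$\mathrm{out}^\alpha(x)=\sum_{a\notin V}\kappa(x-\varphi_a),\qquad \mathrm{in}^\alpha(x)=\sum_{a\in V}\kappa(\varphi_a-x).$$

Call $\theta'$ *$\alpha$-plausible* for $V$ if $\mathrm{out}_{\theta'}\le(1+4\zeta)\mathrm{out}^\alpha$ and $\mathrm{in}_{\theta'}\le(1+4\zeta)\mathrm{in}^\alpha$ pointwise. Soft counts cannot increase when $\alpha$ decreases or when $V$ is improved by an exchange.

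**Lemma 3** *Audit takes $O(L^2\log n/(\zeta\alpha)^2)$ samples. With probability at least $0.9$, its output $\bar\theta$ is $\alpha$-plausible and satisfies $\mathrm{out}_{\bar\theta}\ge\mathrm{out}_\theta$ and $\mathrm{in}_{\bar\theta}\ge\mathrm{in}_\theta$.*

*Proof*: The sample bound is immediate. By symmetry, consider the arms outside $V$. With probability at least $0.95$, the following hold for all $j$ and $x$:

- (a) Every empirical angle based on $t$ samples is accurate to within $\sqrt{L/t}$.
- (b) The number of $a\in S_j$ with $\varphi_a>x$ differs from its mean $\mu=2^{-j}\mathrm{out}_\theta(x)$ by at most $\zeta\mu/2+L/(2\zeta)$.
- (c) If $2^{-j}\mathrm{out}^\alpha(x)\le2L/\zeta^2$, then $\sum_{a\in S_j}\kappa(x-\varphi_a)\le8L/\zeta^2$.

For (a), use (1). For (b), apply Bernstein's inequality to the at most $n$ distinct superlevel sets. For (c), monotonicity reduces each $j$ to one Chernoff bound, at the infimum of the eligible $x$.

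By (a), $u_a\ge\varphi_a$. Then (b) gives $\mathrm{out}_{\bar\theta}\ge\mathrm{out}_\theta$.

For the upper bound, fix $x\in[0,\pi/2]$ and take the least $j$ satisfying the hypothesis of (c). Call an arm *pending* if $u_a>x$ and it has not reached its sample limit. By (a), arm $a$ is sampled while pending at most

$$\lceil4L\kappa(x-\varphi_a)/\alpha^2\rceil\le5L\kappa(x-\varphi_a)/\alpha^2$$

times. Audit samples a pending arm whenever one exists, so by (c) none remains at the end. Hence $u_a>x$ implies $\varphi_a>x-\alpha$.

If $j=0$, this gives $c_0(x)\le\mathrm{out}^\alpha(x)$. Otherwise, minimality gives $2^jL/\zeta\le\zeta\,\mathrm{out}^\alpha(x)$. Applying (b) at $x-\alpha$ yields

$$2^j\big((1+\zeta)c_j(x)+L/\zeta\big)\le(1+3\zeta+\zeta^2)\,\mathrm{out}^\alpha(x).\qquad\square$$

### B.3 A Perturbation That Covers the Audit's Uncertainty

For $\gamma\le1/100$, define the *$\gamma$-jump instance* $\lambda$ independently across arms. For each sign and each $j=0,\dots,\lceil\log_2\frac\pi{2\gamma}\rceil$, with probability $\zeta4^{-j}/400$ the angle jumps by $\pm2^j\gamma$ and is clipped to $[\gamma,\pi/2-\gamma]$. With the remaining probability it is unchanged.

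A jump occurs with probability at most $\zeta/150$. A jump of type $j$ moves the angle by at most $2^j\gamma$. So (2) gives

$$\mathbb E\,\mathrm{kl}(\theta_a,\lambda_a)\le C\gamma^2\ln^2(1/\gamma).\tag{3}$$

**Lemma 4** *Fix $V$ and $\alpha\le c\zeta\gamma$. With probability at least $0.95$, every $\alpha$-plausible vector is a $(14\zeta,\gamma)$-degradation of $\lambda$.*

*Proof*: Again consider the arms outside $V$. List them by decreasing mean. The fraction of jumps among the first $i$ is a reverse martingale in $i$. By the maximal inequality, except with probability $1/150$,

$$\mathrm{out}_\lambda(y)\ge(1-\zeta)\,\mathrm{out}_\theta(y)\quad\text{for all }y.\tag{4}$$

Let $\mu(y)=\mathbb E\,\mathrm{out}_\lambda(y)$. For a large constant $C_1$, except with probability $0.01$,

$$\mathrm{out}_\lambda(y)\ge\mu(y)/4\quad\text{whenever }\mu(y)\ge C_1.\tag{5}$$

Indeed, on each nonempty half-line $\{y:\mu(y)\ge2^iC_1\}$, the infimum of $\mathrm{out}_\lambda$ is a sum of independent indicators with mean at least $2^iC_1$. The Chernoff bounds for falling below half of this mean are summable over $i\ge0$.

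Fix $x<\pi/2$, as larger $x$ are trivial, and put $y=x-\gamma$. An arm with $\varphi_a\le y$ lands above $y$ if it makes the smallest upward jump of length at least $x-\varphi_a$. This has probability at least $\zeta\gamma^2/(1600(x-\varphi_a)^2)$. Therefore

$$A:=\sum_{a\notin V:\ \varphi_a\le y}\kappa(x-\varphi_a)\le1600c^2\zeta\,\mu(y).$$

For small $c$, (5) gives $A\le\zeta\,\mathrm{out}_\lambda(y)+1/4$. By (4), every plausible $\theta'$ satisfies

$$\mathrm{out}_{\theta'}(x)\le(1+4\zeta)(\mathrm{out}_\theta(y)+A)\le(1+7\zeta)\,\mathrm{out}_\lambda(y)+\tfrac12.$$

Both counts are integers. If $\mathrm{out}_{\theta'}(x)>\mathrm{out}_\lambda(y)$, then necessarily $7\zeta\,\mathrm{out}_\lambda(y)\ge\frac12$. In either case, $\mathrm{out}_{\theta'}(x)\le(1+14\zeta)\mathrm{out}_\lambda(y)$. □

### B.4 Correctness and Sample Complexity

**Correctness.** By Lemma 3 and monotonicity, an audit accepts an invalid set with probability at most $0.1$. Even with error $0.15$ per audit, Hoeffding's inequality bounds the error of the majority in stage $s$ by $\delta/(2s^2)$. These bounds sum to less than $\delta$.

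**Sample complexity.** Call $V$ *$\alpha$-safe* if it is $P$-valid for every $\alpha$-plausible vector. Safety is preserved by improving exchanges and by decreasing $\alpha$. By Lemma 3, a safe proposal is returned with probability at least $1-\delta/2$.

Assume $M<\infty$. Take a competitor that is $\delta$-correct for $P^{\eta,\gamma}$ and costs at most $M$ on $\theta$. By (3), there is $\gamma_1\le\min\{\gamma,1/100\}$, with $\gamma_1^{-2}=\tilde O(M/\ln(1/\delta))$, whose jump instance $\lambda$ satisfies Lemma 1.

With probability at least $1-\frac1{24}-\frac1{24}-0.05$, all of the following hold:

- The competitor takes at most $24M$ samples.
- Its output is $P^{\eta,\gamma}$-valid for $\lambda$.
- The conclusion of Lemma 4 holds for its output, with $\alpha_1=c\zeta\gamma_1$.

The last two statements imply that its output is $\alpha_1$-safe. Truncate the competitor at $24M$ samples, and apply Lemma 2 to the indicator of safety. Every stage with

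$$\alpha^{-2}\ge\max\{\alpha_1^{-2},\,24M/\ln(1/\delta)\}=\tilde O\big(\eta^{-2}M/\ln(1/\delta)\big)$$

then terminates with probability at least $1/2$, independently of earlier stages.

A stage costs $\tilde O(\eta^{-2}\alpha^{-2}\ln(1/\delta))$. Advancing $i$ stages multiplies this bound by at most $2^{i/2}\mathrm{poly}(i)$. The expected total is therefore $\tilde O(\eta^{-4}M)$. This proves Theorem 1. □

### B.5 The Margin Is Necessary

Fix $\delta=1/48$, $n=2k$, $\eta=1/(2k)$ and levels $\frac12<y_2<\dots<y_k<\frac34$. Call $V$ valid if it is a true top-$k$ set, or if its $j$-th smallest mean is at least $y_j$ for some $j\ge2$. This metric is monotone.

Let $\theta^0$ have $k+1$ means equal to $1/4$, and remaining means $y_j-\Delta$. Obtain $\theta^j$ by raising $y_j-\Delta$ to $y_j+\Delta$. Take $\gamma=\Delta/2$, with $\Delta$ sufficiently small in terms of $k$ and the levels.

Since $\eta k<1$, a degradation lowers each selected order statistic by at most $\gamma$. An algorithm tuned to $\theta^j$ can order the arms coarsely and then test one arm accurately. Thus $M=O(\Delta^{-2})$.

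On $\theta^0$, a $\delta$-correct algorithm stops with probability at most $2\delta$. The reason is that raising a random tied arm by an arbitrarily small amount makes any fixed set invalid with probability at least $1/2$. Among the first $ck/\Delta^2$ samples on $\theta^0$, some arm of mean $y_j-\Delta$ receives at most $2c/\Delta^2$ in expectation. By Pinsker's inequality, the algorithm stops by then on $\theta^j$ with probability at most $1/2$. Its cost there is $\Omega(M/\eta)$.

## C Analysis of Top-$k_{\mathsf{avg}}$ Arm Selection

**Lemma 5** *For every $\epsilon<1/4$, $\mathrm{OPT}(\mathsf{avg}_\epsilon,\theta)\ge c\ln(1/\delta)/\theta_{\mathsf{avg}}$.*

*Proof*: Choose a uniformly random $k$-set $S$. If $\theta_{\mathsf{avg}}\le1/24$, replace each mean in $S$ by $\max\{\theta_a,12\theta_{\mathsf{avg}}\}$. Otherwise, set the means to $1/2$ in $S$ and $1/24$ elsewhere. Each arm's divergence is $O(\theta_{\mathsf{avg}})$.

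In either case, validity requires $|V\cap S|\ge2k/3$. Since $k\le n/2$, this has probability at most $3/4$ by Markov's inequality. Apply Lemma 1. □

**Proof of Theorem 2.** Let $o_i$ be the $i$-th largest angle outside $V$, and $\iota_i$ the $i$-th smallest inside. Let $\nu$ be the measure $\sin(2x)\,dx$ on $[0,\pi/2]$. Treating reversed intervals as empty,

$$\mathrm{reg}=\sum_{i\le k}\nu([\iota_i,o_i])=\int\min\{\mathrm{out},\mathrm{in}\}\,d\nu.\tag{6}$$

By Lemma 3 and (1), with probability at least $0.85$ an audit has $\mathrm{reg}(\bar\theta)\ge\mathrm{reg}(\theta)$ and $\hat v\le\mathrm{val}(\theta)$. Correctness follows as before.

Put $Z=k\theta_{\mathsf{avg}}$. Now call $V$ *$\alpha$-safe* if every $\alpha$-plausible $\theta'$ has

$$\mathrm{reg}(\theta')\le(1-\zeta)\,\bar\epsilon\,\mathrm{val}(\theta).$$

Improving exchanges preserve this property. It also implies validity for $\theta$, so $\mathrm{val}(\theta)\ge3Z/4$. If $\alpha\le\zeta\sqrt{\theta_{\mathsf{avg}}}/5$, an error of at most $\alpha$ in $\psi$ gives $\hat v\ge(1-\zeta)\mathrm{val}(\theta)$. An audit then accepts a safe set with probability at least $0.85$.

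Take a competitor for accuracy $(1-\eta)\epsilon$, with cost $T\le2\,\mathrm{OPT}$ and output $V$. Put $t=T/\ln(1/\delta)$. Choose $\Gamma$ and $\gamma$ so that

$$\Gamma^2\ln(1/\Gamma)\le c/t,\qquad \Gamma^2\le c\,\theta_{\mathsf{avg}},\qquad \gamma\ln(1/\gamma)\le c\zeta\Gamma.$$

Lemma 5 permits $\Gamma^{-2}=\tilde O(t)$ and $\gamma^{-2}=\tilde O(t/\eta^2)$. Set $\alpha=c\zeta\gamma$, and let $\lambda$ be the $\gamma$-jump instance.

Moving an angle by $z$ changes the mean by at most $2z\sqrt{\theta_a}+z^2$. Consequently,

$$\mathbb E\sum_{a\in V}|\lambda_a-\theta_a|\le C\zeta k\big(\gamma\sqrt{\theta_{\mathsf{avg}}}+\gamma^2\ln(1/\gamma)\big)\le\zeta Z/100.$$

Except with probability $\frac1{48}+\frac2{24}+0.05+0.01$, the following event $E$ therefore holds:

- The competitor takes at most $24T$ samples.
- $V$ meets accuracy $(1-\eta)\epsilon$ for both $\theta$ and $\lambda$.
- The conclusion of Lemma 4 holds, and $\mathrm{val}(\lambda)\le\mathrm{val}(\theta)+\zeta Z$.

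From now on, $o_i,\iota_i$ refer to $\lambda$. On $E$, (6) shows that every plausible $\theta'$ satisfies

$$\mathrm{reg}(\theta')\le(1+14\zeta)(\mathrm{reg}(\lambda)+X),\qquad X=\sum_i\nu\big([\iota_i-\gamma,o_i+\gamma]\setminus[\iota_i,o_i]\big).\tag{7}$$

**Bounding $X$.** Only pairs with $o_i+2\gamma>\iota_i$ contribute. Write $d(x)=\min\{x,\pi/2-x\}$, so that $d(x)\le\sin2x\le2d(x)$. A contributing pair adds at most $2\gamma(d(\iota_i)+d(o_i)+2\gamma)$ to $X$. For such a pair, put

$$K=[\Gamma/2,\ \pi/2-\Gamma/2],\qquad h_i=\nu([\iota_i-\Gamma,o_i+\Gamma]\cap K).$$

For $z\in\{\iota_i,o_i\}$, this interval contains $[z-\frac34\Gamma,z+\frac34\Gamma]\cap K$. That set has length at least $\Gamma/4$, and on it $d(x)\ge c(d(z)+\Gamma)$. Hence

$$X\le C(\gamma/\Gamma)\sum_ih_i.$$

Obtain $\lambda'$ from $\lambda$ by shifting every angle by $\pm\Gamma$, with independent fair signs, and clipping to $K$. By (2), $\mathbb E\,\mathrm{kl}(\theta_a,\lambda'_a)\le C\Gamma^2\ln(1/\Gamma)$. So Lemma 1 applies to $\lambda'$.

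Condition on the run and on $\lambda$. With probability $1/4$, pair $i$ has its outside arm shifted up and its inside arm shifted down. Exchanging them then gains $h_i$. The total of these gains lies in $[0,\sum h_i]$ and has mean $\frac14\sum h_i$. Thus $\mathrm{reg}(\lambda')\ge\frac18\sum h_i$ with probability at least $1/7$.

On $E$ we also have $\mathrm{val}(\lambda')\le2\,\mathrm{val}(\lambda)+2k\Gamma^2\le6Z$. Lemma 1 therefore gives

$$\Pr\Big[E\text{ and }\sum h_i>48\bar\epsilon Z\Big]\le7/24.$$

**Conclusion.** With probability at least $0.54$, both $E$ and $X\le\zeta\bar\epsilon Z$ hold. Since $\mathrm{val}(\theta)\ge3Z/4$ and $\eta=100\zeta$, (7) then gives

$$\mathrm{reg}(\theta')\le(1+14\zeta)\,\bar\epsilon\,\big((1-\eta)\mathrm{val}(\theta)+2\zeta Z\big)\le(1-\zeta)\,\bar\epsilon\,\mathrm{val}(\theta).$$

So the truncated competitor returns an $\alpha$-safe set with probability at least $0.54$. By Lemma 2, Propose does too once its parameter is at least $24T$. As $\alpha^{-2}=\tilde O(t/\eta^4)$, the summation in Appendix B.4 gives cost $\tilde O(T/\eta^6)$. □

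**Proof of Corollary 1.** The function $h(u)=\ln\mathrm{OPT}(\mathsf{avg}_{e^u},\theta)$ is nonincreasing. By Lemma 5 and the upper bound of [1] in Table 1, it drops by $O(\ln(n/\epsilon_0))$ over $e^u\in[\epsilon_0/4,\epsilon_0]$. Thus the integral of $h(u+\ln(1-\eta))-h(u)$ over $e^u\in[\epsilon_0/2,\epsilon_0]$ is $O(\eta\ln(n/\epsilon_0))$. By Markov's inequality, the integrand exceeds $1$ for at most a $\beta$ fraction of accuracies. Apply Theorem 2 to the rest. □

**Nearly equal means.** For the remark in Section 3, all angles lie in an interval of length $\epsilon/4$. Hence

$$\int\min\{\mathrm{out}^\alpha,\mathrm{in}^\alpha\}\,d\nu\le k\epsilon/4+O(\alpha\sqrt{nk}),$$

whereas $\bar\epsilon\,\mathrm{val}(\theta)\ge0.47k\epsilon$. Every set is therefore safe once $\alpha\le c\epsilon\sqrt{k/n}$, which gives the stated cost.

## D Analysis of Top-$k$ Arm Selection

### D.1 Correctness and Sample Complexity of LUCB

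By (1), all empirical angles in round $s$ are accurate to within $r/2$, except with probability $\delta/(4s^3)$. Call such a round *good*.

If LUCB stops in a good round, every selected mean is at least $1-\epsilon$ times every rejected mean. For each $i$, either $V$ contains the top $i$ arms, or some rejected arm has mean at least $\theta_i(B)$. So $V$ is valid.

Call an arm *needy* if its radius is at least a quarter of its $g$ value. Suppose that in a good round neither $a$ nor $b$ is needy.

If $\varphi_a<\varphi^*-w$, then $\hat\varphi_b\le\hat\varphi_a<\varphi^*-3w/4$. Some arm with angle at least $\varphi^*$ is rejected, so the interval of $b$ reaches $\varphi^*$. This forces $r_b\ge3w/4$ and $|\varphi_b-\varphi^*|\le2r_b$, making $b$ needy. Hence $\varphi_a\ge\varphi^*-w$. Symmetrically, $\varphi_b\le\varphi^*+w$.

It follows that $x\ge\varphi^*-\frac32w\ge(1-\epsilon/4)\varphi^*$ and $y\le(1+\epsilon/4)\varphi^*$. Since $\sin z/z$ is decreasing, LUCB stops.

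Thus every good round that continues samples a needy arm. The first $S$ rounds contain only $O(H\ln(nS/\delta))$ such samples. Note that $H=\Omega(n)$. For $S\ge CH\ln(H/\delta)$, continuing past round $S$ requires a bad round after $S/2$, which has probability $O(S^{-2})$. Summing over $S$ proves Theorem 3. □

### D.2 Lower Bound

Assume all means are at most $1/2$. Fix a $\delta$-correct competitor with cost $T$ and output $V$. Put $\tau=\theta_k$ and $\sigma=\theta_{k+1}$.

**Lemma 6** *Interchanging arms $a,b$ in the output changes its law by at most $4(t_b(\varphi_a-\varphi_b)^2)^{1/3}$ in total variation.*

*Proof*: Let $D=|\varphi_a-\varphi_b|$. Compare runs on $\theta$ and on the instance with the two means swapped. The first $\lfloor s\rfloor$ rewards of both arms can be coupled to agree, except with probability $2D\sqrt s$. If they agree, the runs can separate only when one run samples its arm of mean $\theta_b$ more than $s$ times. By symmetry, this has probability at most $2t_b/s$. Take $s=(t_b/D)^{2/3}$. □

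For $x\in[\sigma,2\sigma]$, let $j(x)=|\{a\le k:\theta_a\le x\}|$. Every $k$-set contains at least $j(x)$ arms of mean at most $x$.

**Lemma 7** *Let $j\ge\max\{1,j(x)\}$ be an integer. If $T\le cj/(\varphi(x)-\varphi_{k+1}+w)^2$, then with probability at least $2/3$, $V$ contains fewer than $j$ arms of mean at most $x$.*

*Proof*: Mark each arm of mean at most $x$ independently with probability $1/(4j)$. Lower each marked mean to $\min\{\theta_a,(1-2\epsilon)\sigma\}$. By the first bound in (2), Lemma 1 applies.

If $V$ contains $j$ eligible arms, one is marked with probability at least $7/32$. Two or more of the top $k+1$ arms are marked with probability at most $\binom{j+1}2/(4j)^2\le1/16$. If at most one is, the new $k$-th mean is at least $\sigma$. So such a set becomes invalid with probability at least $5/32$. Finally, $\frac1{24}/\frac5{32}<\frac13$. □

**The top $k$ arms.** If $a\le k$ and $\theta_a\le2\sigma$, use Lemma 7 with $x=\theta_a$ and $j=j(x)$. Its conclusion is impossible, so

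$$T\ge c\,j(\theta_a)/g_a^2\ge c(k+1-a)/g_a^2.\tag{8}$$

These arms contribute $O(T\ln(2k))$ to $H$. Any other top arm has $g_a\ge c\varphi_k$, while every $b>k$ has $g_b\le\varphi_k$. Since $k\le n-k$, it remains only to bound $\sum_{b>k}g_b^{-2}$.

**The remaining arms.** If $\sigma<(1-\epsilon)\tau$, only the top-$k$ set is valid. Lemma 6 with $a=k$ then gives $t_b\ge c/g_b^2$ for each $b>k$, and we are done.

Assume instead that $\sigma\ge(1-\epsilon)\tau$. Then $g_k=O(w)$, so (8) gives $\max\{1,j(\sigma)\}=O(Tw^2)$. Fix $N\le n-k$ and let $S=\{k+1,\dots,k+N\}$.

Put $x_l=\tau(1-\epsilon)^{-l}$. Given an integer $m_0\ge3$, let $m$ be the smaller of $m_0$ and the first $l$ with $x_{l-1}>1/2$. Then $m\ge2$ and $x_m\le8/9$. Define

$$D=\varphi(x_m)-\varphi_{k+N},\qquad \rho=TD^2/N.$$

Since $\arcsin$ is Lipschitz on $[0,\sqrt{8/9}]$, we have $cw\le D\le Cm_0e^{\epsilon m_0}g_{k+N}$. We claim that

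$$\rho\ge c\,k^{-3/(m_0-2)}.\tag{9}$$

We may assume that $\rho$ is below a small constant. Apply Lemma 7 with $x=\sigma$ and $j=\lceil CTw^2\rceil=O(\rho N)$. The event $F=\{|V\cap S|<j\}$ has probability at least $2/3$.

Now raise one uniformly random arm of $S$ to $x_m$. Each arm's expected divergence is $O(D^2/N)=O(\rho/T)$. By Lemma 1, with probability at least $1/2$, the event $F$ holds, $V$ omits the raised arm, and $V$ is still valid.

For $1\le l<m$, let $n_l$ count the arms with original mean in $[x_l,x_{l+1})$, and let $v_l$ count those in $V$. For $2\le l\le m$, at most $k$ arms have new mean at least $x_l$. Validity requires at least as many selected arms with mean at least $x_{l-1}$. So $v_{l-1}$ is at least the number of omitted arms with new mean at least $x_l$. On the event above,

$$v_{m-1}\ge1,\qquad v_{l-1}+v_l\ge n_l\quad(2\le l<m).\tag{10}$$

In particular $n_{m-1}\ge1$, which forces $m=m_0$.

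On the other hand, each arm $a$ in these intervals is rarely selected. Apply Lemma 6 and average over $b\in S$:

$$\Pr[a\in V,\ F]\le\frac1N\sum_{b\in S}\Big(\Pr[b\in V,\ |V\cap S|\le j]+4(t_bD^2)^{1/3}\Big)\le\frac jN+4\rho^{1/3}.$$

Taking expectations in (10) gives $n_l/2\le C\rho^{1/3}(n_{l-1}+n_l)$. Since $\rho$ is small, $n_l\le C\rho^{1/3}n_{l-1}$. Thus

$$1\le n_{m-1}\le(C\rho^{1/3})^{m-2}k,$$

which proves (9).

We have shown that $g_{k+N}^{-2}\le C(T/N)\,m_0^2e^{2\epsilon m_0}k^{3/(m_0-2)}$. Choose

$$m_0=2+\Big\lceil\min\big\{\ln(2k),\sqrt{\ln(2k)/\epsilon}\big\}\Big\rceil$$

and sum over $N$. This proves the first statement of Theorem 4.

### D.3 An Instance on Which LUCB Loses

Fix $\epsilon,\delta$ and let $m$ be large. Put

$$K=\lceil(1+\epsilon/4)^m\rceil,\qquad n=K^{m+3},\qquad k=K^{m+2},\qquad y_l=\tfrac14(1+\epsilon/4)^{l-m}.$$

All means belong to $\{y_0,\dots,y_m\}$. For $l\ge1$, exactly $N_l=K^{m+2-l}$ of them are at least $y_l$. Then $\theta_k=\theta_{k+1}=y_0$ and $H=\Theta(nK/\epsilon^2)$.

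When LUCB stops in a good round, every rejected arm has radius at most $2(\varphi(y_0/(1-\epsilon))-\varphi(y_0))=O(w)$. So LUCB costs $\Omega(H)$.

A tuned algorithm estimates all angles to within $c\epsilon$. It then subsamples the arms at rate $10/K$ and estimates those angles to within $c\epsilon\sqrt{y_0}$. With total failure probability $1/n$, this costs $O(n\epsilon^{-2}\ln n)$. Write $y_l^\pm=(1\pm\epsilon/10)y_l$. Using its confidence intervals, the algorithm checks that:

- No arm can exceed $y_m^+$.
- At least $k$ subsampled arms certainly exceed $y_0^-$.
- For each $l\ge1$, at most $15N_l/K$ subsampled arms can exceed $y_{l-1}^+$, and at least $2N_l$ certainly exceed $y_{l-1}^-$.

If the checks pass, it returns the $k$ subsampled arms with the largest lower bounds. Otherwise it runs LUCB with confidence parameter $\delta/2$.

On any instance, Chernoff bounds show that, except with probability $1/n+me^{-cK}$, passing implies that the intervals are correct and that at most $2N_l$ arms exceed $y_{l-1}^+$ for each $l$. If $\theta_i(B)\in(y_{l-1}^+,y_l^+]$, then $i\le2N_l$, so

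$$\theta_i(V)\ge y_{l-1}^-\ge(1-\epsilon)y_l^+.$$

If $\theta_i(B)\le y_0^+$, the second check suffices. The algorithm is therefore $\delta$-correct for large $m$.

On our instance, the checks fail with probability at most $1/K$. Hence $\mathrm{OPT}=O(H\ln(H/\delta)/K)$. Finally, $\ln K=\Theta(\sqrt{\epsilon\ln k})$ and $\ln(H/\delta)=K^{o(1)}$. This completes the proof of Theorem 4. □
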